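\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\tail}{tail}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Robust transfer regression beyond one half: the exact threshold for design-blind label corruption under Gaussian design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Can clean source data make regression possible when most target labels are corrupted? We answer this for Gaussian designs with unknown, well-conditioned covariance and a \emph{design-blind} adversary, who sees the labels, the noise, the parameters and the source data, but not the target covariates. We assume that the source estimate is correlated with the target vector, has comparable norm, differs from it by an $s$-sparse shift plus a small error $\eta$, and is not itself nearly $2s$-sparse. The fraction $\alpha$ of intact labels then has an explicit threshold $\alpha_*$, which tends to zero with the noise-to-signal ratio. Below it, the adversary can make the labels independent of the covariates. At any fixed margin above it, a polynomial-time estimator using $n\gtrsim s\log(p\vee n)$ labels has error $O(\eta+\sigma\sqrt{s\log(p\vee n)/n})$, up to an exponentially small term. No additive corruption term appears. For strong signals we also determine the optimal dependence on $\alpha$. Without the source, or without blindness, no estimator is consistent at any fixed positive corruption fraction.
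\end{abstract}

\section{Introduction}

Errors in a label often depend on the label itself. Instruments saturate, extreme outcomes go unreported, and values are entered in the wrong unit. In compressed sensing, compromised sensors can pool their readings and falsify them together without knowing the sensing matrix. Such errors may affect most of the sample, and they need not be independent or symmetric.

The theory of regression with $k$ corrupted labels out of $n$ has concentrated on two other situations. If the corruption is independent of both the covariates and the clean labels, consistent estimation is possible even as $k/n\to1$ \cite{BJKK,SBRJ,dOrsi}. If it may depend on everything, the extended Lasso \cite{NT} and the penalized Huber estimator \cite{DT} tolerate a small fraction, and $\ell_1$ regression tolerates a fraction of about $0.239$ \cite{KP}. In this second case an error of order $\sigma k/n$ is unavoidable, and no method survives $k>n/2$. Diakonikolas et al.\ \cite{DGKPX} study random corrupted positions with covariate-dependent values. They obtain consistency at a logarithmic rate for a small constant fraction, and give evidence that efficient algorithms cannot attain it.

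Transfer learning supplies a second kind of information: a source model that differs from the target by a sparse shift \cite{Bastani,LCL}. A robust ridge version is studied in \cite{LGL}. Pan \cite{Pan} combines transfer with the extended Lasso. His error bound has a source term, a shift term and a corruption term $\sqrt{k\log n/n}$, and it requires $k\log(p\vee n)/n\to0$. His experiments, however, indicate a breakdown point above $50\%$. They use independent additive corruption, for which a source is asymptotically unnecessary. This leaves open whether a source can overcome a corrupted majority that defeats every target-only method, and whether it can remove the corruption term.

We show that it can do both, against any adversary who does not see the target covariates. Under Gaussian design such an adversary can falsify the length of the regression vector. It can hide the direction only by erasing essentially all dependence between labels and covariates. A source that is correct outside a few coordinates then determines the length from the direction. Let $\alpha$ be the fraction of intact labels. Under Conditions (C1)--(C4) below, our results are as follows.

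\begin{itemize}
\item \textbf{The exact threshold.} We give a formula for a threshold $\alpha_*$. If $\alpha<\alpha_*$, the target sample can be made independent of the direction of the signal (Theorem~\ref{thm:erase}). If $\alpha\ge\alpha_*+\gamma$, a polynomial-time estimator attains the rate for uncorrupted data. The error and the required sample size grow only by a factor depending on $\gamma$ (Theorem~\ref{thm:main}). A corrupted majority is tolerated once the signal has $4$ times the standard deviation of the noise, and $90\%$ corruption once the ratio is $25$.

\item \textbf{The optimal rate.} For strong signals, corruption multiplies the noise level by a factor of order $\sqrt{\log(e/\alpha)}/\alpha$. If the adversary also learns $B$ bits about the design, the complexity $s\log(ep/s)$ becomes $s\log(ep/s)+B$. The first effect is optimal, and so is the second for $\alpha\le1/8$ (Theorem~\ref{thm:rate}).

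\item \textbf{Both ingredients are needed.} For every fixed $\alpha<1$ and positive noise level, consistency is impossible if either the source or the blindness is removed (Proposition~\ref{prop:need}).
\end{itemize}

Our method builds on work on single-index models. Brillinger \cite{Brillinger}, Li and Duan \cite{LD} and Plan and Vershynin \cite{PV16} showed that least squares recovers a multiple of the regression vector under an unknown link. An adversary can make that multiple zero, and for some links finding the direction appears to be computationally hard \cite{DPLB}. The benefit of a transferred starting point in such models is studied in \cite{JJS}, and a direction learned from a surrogate outcome is combined with clean labels in \cite{ZLNC}. These papers treat independent observations from a fixed link. Here the labels are altered jointly and in the worst way, and no target label is known to be clean. Our pseudo-labels use the Onsager correction of approximate message passing \cite{Rangan}, and their analysis uses Tikhomirov's form of Stein's method \cite{Tikhomirov}.

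Section 2.2 treats a source known to be close to the target. Section 2.3 removes that requirement and gives the main theorem. Section 2.4 contains the lower bounds, and Section 3 discusses limitations. The proofs are in the Appendix.

\section{Methodology and main results}

\subsection{Notations}

The Euclidean norm is $\|\cdot\|$, and $\|v\|_0$ is the number of nonzero entries of $v$. Put
\[
\tail_s(v)=\min_{\|u\|_0\le s}\|v-u\|.
\]
On $\R^n$ let $\ip uv_n=u^\top v/n$, and on $\R^p$ let $\ip uv_\Sigma=u^\top\Sigma v$. The associated norms are $\|\cdot\|_n$ and $\|\cdot\|_\Sigma$. The standard normal density and distribution function are $\phi$ and $\Phi$. The Huber loss is $\rho_H(x)=x^2/(2H)$ for $|x|\le H$ and $\rho_H(x)=|x|-H/2$ otherwise.

Constants $c,C>0$ depend only on the numbers $\kappa,\Lambda$ in the conditions below and may change from line to line. Two such constants are fixed throughout: first a large $L$, then a small $c_0$. As usual, solving a convex program of polynomial size counts as a polynomial-time operation.

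\subsection{Robust transfer from a close source}

We observe $X\in\R^{n\times p}$ and
\begin{equation}\label{model}
Y=X\beta^*+\sigma\xi+e^*,\qquad \|e^*\|_0\le(1-\alpha)n ,
\end{equation}
where $\alpha\in(0,1]$.

\begin{definition}
A label vector satisfying \eqref{model} is \emph{design-blind} if it is conditionally independent of $X$ given $(X\beta^*,\xi)$. For an integer $B\ge0$, it is \emph{$B$-leaky} if it is one of $2^B$ design-blind vectors, chosen by a rule that may depend on everything, including $X$.
\end{definition}

Thus $B=0$ means design-blind. The adversary may know $\beta^*$ and the source data, and chooses both the positions and the values of the corruptions. The definition covers independent additive outliers, censoring, rescaling, shuffling of labels, and filling in labels whose missingness depends on their values.

The source enters through a \emph{pilot} $b\in\R^p$ computed from source data alone, such as the aggregated Lasso in \cite{Pan}. We condition on the source data, so $b$ is fixed. For an integer $s\ge1$, define
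\begin{align*}
\cM&=\{mb+u:\ m\in\R,\ \|u\|_0\le s\},\\
\cK&=\{mb/\|b\|+u:\ |m|\le1,\ \|u\|\le1,\ \|u\|_1\le\sqrt{2s}\}.
\end{align*}
Let $\Pi(v)=mb+u$ be a nearest point to $v$ in $\cM$, and put
\[
\cN(v)=\Pi(v)/m=b+u/m ,
\]
with $\cN(v)=b$ if $m=0$. The map $\cN$ rescales a direction until it agrees with the pilot outside $s$ coordinates. It is computable in polynomial time. Indeed, the order of the numbers $|v_j-mb_j|$ changes at no more than $p^2$ values of $m$, and between these values $\tail_s(v-mb)^2$ is quadratic in $m$.

Set
\[
q=\sqrt{\log(e/\alpha)},\qquad \delta_0=\frac{c_0\alpha\|b\|}{q},\qquad
\eps_n=\sqrt{\frac{s\log(ep/s)+B+\log n}{n}} .
\]
In the first algorithm, a linear constraint allows the target labels to rotate the current estimate but not to stretch it.

\begin{algo}[Tangent Huber transfer]\label{alg:local}
The input is $\beta_0$ with $\|\beta_0-b\|_0\le s$. For $t=0,\dots,n-1$:
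\begin{enumerate}
\item Put $\delta_t=2^{-t}\delta_0$ and $H_t=L^2q(\sigma+\delta_t)$.
\item Let $\hat v$ minimize $\sum_i\rho_{H_t}(Y_i-(Xv)_i)$ subject to
\[
v\in\beta_t+L\delta_t\cK,\qquad \ip{X(v-\beta_t)}{X\beta_t}_n=0 .
\]
\item Put $\beta_{t+1}=\cN(\hat v)$.
\end{enumerate}
The output is $\beta_n$.
\end{algo}

We use the following conditions, with $\Lambda\ge1$ and $0<\kappa\le1/2$.

\begin{itemize}
\item[(C1)] \textbf{Covariates and noise.} The rows of $X$ are independent $N(0,\Sigma)$, and the eigenvalues of $\Sigma$ lie in $[1/\Lambda,\Lambda]$. The noise $\xi\sim N(0,I_n)$ is independent of $X$.
\item[(C2)] \textbf{Corruption.} $Y$ is $B$-leaky.
\item[(C3)] \textbf{Domain shift.} $\tail_s(\beta^*-b)\le\eta\le c_0\|b\|$ and $\ip b{\beta^*}_\Sigma\ge\kappa\|\beta^*\|_\Sigma^2$.
\item[(C4)] \textbf{Pilot.} $\tail_{2s}(b)\ge\kappa\|b\|>0$.
\end{itemize}

The second part of (C3) holds whenever $\|\beta^*-b\|_\Sigma\le\|b\|_\Sigma$, so the shift may be as long as the pilot. Condition (C4) can be checked from the data. It says that the shift is sparser than the source signal, which is the situation in which transfer is usually applied. Neither $b$ nor $\beta^*$ has to be sparse. Our algorithms use $s,\alpha,\sigma,\kappa,\Lambda$, but not $\Sigma$, $\eta$ or $B$.

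\begin{proposition}\label{prop:local}
Assume (C1)--(C4), $\sigma\le\delta_0$ and $\eps_n\le c_0\alpha/q$. With probability at least $1-C/n$, simultaneously for all inputs with $\|\beta_0-\beta^*\|\le\delta_0$, Algorithm~\ref{alg:local} satisfies
\[
\|\beta_n-\beta^*\|\le C\Big(\eta+\frac{q\sigma}{\alpha}\,\eps_n+2^{-n}\|b\|\Big).
\]
\end{proposition}

If the pilot is within $\delta_0$ of the target, we may take $\beta_0=b$. The sample size requirement is then $n\gtrsim\alpha^{-2}\log(e/\alpha)\,(s\log(ep/s)+B+\log n)$, and $\alpha$ may tend to zero.

\subsection{Robust transfer up to the threshold}

Write $R=\|\beta^*\|_\Sigma$ and $z=X\beta^*/R$. For independent standard normal variables $Z,G$ and $\tau\ge0$, define
\begin{equation}\label{threshold}
\alpha_*(\tau)=\inf_{0<\lambda<1}\Big\{\lambda+P\big(|\Phi(Z+2\tau G)-\Phi(Z)|>\lambda\big)\Big\}.
\end{equation}
The threshold is $\alpha_*(\sigma/R)$. Since $\phi\le1/\sqrt{2\pi}$, every $x>0$ gives
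\[
\alpha_*(\tau)\le\sqrt{2/\pi}\,\tau x+P(|G|>x).
\]
Hence $\alpha_*(0)=0$, $\alpha_*(1/4)<0.43$, $\alpha_*(1/25)<0.1$, and $\alpha_*(\tau)=O(\tau\sqrt{\log(1/\tau)})$ as $\tau\to0$.

Above the threshold, some dependence between $Y$ and $z$ survives every attack.

\begin{lemma}\label{lem:dep}
Assume (C1), $R>0$ and $\alpha\ge\alpha_*(\sigma/R)+\gamma$ with $\gamma>0$. With probability at least $1-e^{-n\gamma^2/8}$, every $Y$ satisfying \eqref{model} has
\[
D:=\sup_{y,x\in\R}\Big|\frac1n\sum_i\mathbf 1\{Y_i\le y\}\big(\mathbf 1\{z_i\le x\}-\Phi(x)\big)\Big|\ge\frac{\gamma^2}{80}.
\]
\end{lemma}

This dependence need not be a correlation. The next algorithm uses the predictions of the pilot to turn it into one. It forms pseudo-labels whose regression vector is a multiple of $\beta^*$, and keeps those for which the multiple appears largest.

\begin{algo}[Transfer with pseudo-labels]\label{alg:global}
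Let $w=Xb/\|b\|$.
\begin{enumerate}
\item For each $j\in\{1,\dots,n\}$, each $f\in\{0,1/n,2/n,\dots,n\}$ and each of the two functions $g(x)=\cos(fx)/(1+f)$ and $g(x)=\sin(fx)/(1+f)$, put $\psi_i=\mathbf 1\{Y_i\le Y_j\}$ and
\[
\tilde Y_i=\psi_i\,g(w_i)-w_i\cdot\frac1n\sum_l\psi_l\,g'(w_l).
\]
\item Keep the vector $\tilde Y$ with the largest $|\ip{\tilde Y}w_n|$, and put $\hat Y=\|b\|\tilde Y/\ip{\tilde Y}w_n$. If the denominator is zero, output $b$.
\item Starting from $v_0=0$, for $t=0,\dots,n-1$ put $\delta'_t=2^{-t}L\|b\|$ and
\[
v_{t+1}=\Pi\Big(\argmin_{v\in v_t+L\delta'_t\cK}\|\hat Y-Xv\|^2\Big).
\]
\end{enumerate}
The output is $\hat\beta^{\rm init}=\cN(v_n)$.
\end{algo}

Let $A_\gamma=\exp(C\gamma^{-4})$ with a sufficiently large $C$.

\begin{proposition}\label{prop:global}
Assume (C1)--(C4), $\alpha\ge\alpha_*(\sigma/R)+\gamma$ with $\gamma>0$, and $\eps_n\le A_\gamma^{-2}$. With probability at least $1-C/n$,
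\[
\|\hat\beta^{\rm init}-\beta^*\|\le C\eta+A_\gamma\|b\|\eps_n .
\]
\end{proposition}

The final estimator $\hat\beta$ equals $\hat\beta^{\rm init}$ if $\sigma>\delta_0$. Otherwise it is the output of Algorithm~\ref{alg:local} started at $\hat\beta^{\rm init}$. It runs in time polynomial in $n$ and $p$ and does not use $\gamma$.

\begin{theorem}\label{thm:main}
Assume (C1)--(C4), $\alpha\ge\alpha_*(\sigma/R)+\gamma$ with $\gamma>0$, and
\[
n\ge A_\gamma^4\big(s\log(ep/s)+B+\log n\big).
\]
With probability at least $1-C/n$,
\[
\|\hat\beta-\beta^*\|\le C\Big(\eta+\bar\sigma\sqrt{\frac{s\log(ep/s)+B+\log n}{n}}+2^{-n}\|b\|\Big),
\]
where $\bar\sigma=\sigma\sqrt{\log(e/\alpha)}/\alpha$ if $\sigma\le\delta_0$, and $\bar\sigma=A_\gamma\sigma$ otherwise.
\end{theorem}

To compare this with \cite{Pan}, suppose that $N$ clean source observations share an $\bar s$-sparse vector $\bar\beta$, and that the pilot has the Lasso rate $\|b-\bar\beta\|\lesssim\sigma\sqrt{\bar s\log p/N}$. Suppose also that $\beta^*-\bar\beta$ is $s$-sparse, $p\ge n$, $B=0$ and $\gamma$ is fixed. Apart from the exponentially small term, the bound of Theorem~\ref{thm:main} becomes
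\[
\|\hat\beta-\beta^*\|\lesssim\sigma\sqrt{\frac{\bar s\log p}{N}}+\sigma\sqrt{\frac{s\log p}{n}} .
\]
The source and shift terms remain and the corruption term is absent, although most labels may be corrupted. If the shift only satisfies $\|\beta^*-\bar\beta\|_1\le h$, one can take $\eta=\|b-\bar\beta\|+h/\sqrt s$ in (C3).

\subsection{Lower bounds}

The threshold \eqref{threshold} cannot be improved, whatever the sample size and running time.

\begin{theorem}\label{thm:erase}
Assume (C1), $R>0$ and $\alpha\le\alpha_*(\sigma/R)-\gamma$ with $\gamma>0$. There is a law $Q$ on $\R$, depending only on $\sigma$ and $R$, with the following property. For every $\beta^*$ with $\|\beta^*\|_\Sigma=R$, some design-blind adversary makes the law of $(X,Y)$ lie within total variation $e^{-2n\gamma^2}$ of the law under which $Y\sim Q^{\otimes n}$ is independent of $X$.
\end{theorem}

For example, let $\Sigma=I$ and let $b$ satisfy (C4) with first coordinate zero. Let $\mathbf e_1$ be the first basis vector. The two vectors $b\pm\|b\|\mathbf e_1$ have the same norm and satisfy (C3) with $\eta=0$. Below the threshold, every estimator has error at least $\|b\|$ on one of them with probability at least $1/2-e^{-2n\gamma^2}$.

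\begin{theorem}\label{thm:rate}
Assume (C1) with $\Sigma=I$, and let $\sigma>0$, $s\le p/2$, $\alpha n\ge60$ and $B\le n$. Suppose that $B=0$ or $\alpha\le1/8$. Put
\[
r_n=\frac{\sigma\sqrt{\log(e/\alpha)}}{\alpha}\sqrt{\frac{s\log(ep/s)+B}{n}} .
\]
For every $b$ and every estimator $\check\beta$, there are a $B$-leaky adversary and a vector $\beta^*$ with $\|\beta^*-b\|_0\le s$ and $\|\beta^*-b\|\le r_n$ such that $P(\|\check\beta-\beta^*\|\ge cr_n)\ge1/4$. Here $c$ is an absolute constant.
\end{theorem}

If (C4) holds, $\sigma\le\delta_0$ and $\eps_n\le c_0\alpha/q$, then $r_n\le\delta_0$, so these instances satisfy (C3) with $\eta=0$. For $p\ge n$, the term $\log n$ in $\eps_n$ is at most $s\log(ep/s)$. In this range the term $q\sigma\eps_n/\alpha$ in Proposition~\ref{prop:local} and Theorem~\ref{thm:main} is therefore minimax optimal up to a constant.

\begin{proposition}\label{prop:need}
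Assume (C1), and fix $\sigma>0$, $\alpha<1$ and the distance $\|\beta-\beta'\|_\Sigma$ between two nonzero vectors. Suppose that $\alpha<1/2$ or $\|\beta-\beta'\|_\Sigma<\pi\sigma(1-\alpha)$. Then adversaries who see $X$ can make the total variation distance between the data under $\beta$ and under $\beta'$ tend to zero as $n\to\infty$. If $\beta'$ is a multiple of $\beta$, these adversaries are design-blind.
\end{proposition}

This has three consequences.
\begin{itemize}
\item Without a source, a design-blind adversary forces an error of order $\sigma(1-\alpha)$, and an unbounded error if $\alpha<1/2$.
\item An adversary who sees $X$ prevents consistency even with an exact source, since it can confuse two different sparse shifts.
\item Condition (C4) cannot be dropped. Suppose $b=b'+b''$ with $b',b''$ both $s$-sparse. Then $\beta=b'+b''/m$ and $m\beta$ both differ from $b$ by an $s$-sparse shift, and they can be confused when $m$ is close to $1$.
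\end{itemize}

\section{Discussion}

With a suitable source, design-blind corruption has an all-or-nothing effect. Either the adversary can erase the signal, or it costs only a factor in the rate for uncorrupted data. This gives a precise sense in which transfer raises the tolerable corruption fraction above one half.

Several questions remain. The proofs rely on Gaussian covariates, and we do not treat the boundary case $\alpha=\alpha_*$. The factor $A_\gamma$ is very large and we do not claim that it is optimal. Proposition~\ref{prop:local} avoids it only for a close source and a strong signal. The threshold is exact for an adversary who sees $X\beta^*$ and $\xi$ separately. If it sees only the noisy labels, our upper bounds still hold but the threshold may be lower. We have not tested the algorithms numerically.

We have also assumed that an informative source is given. Some such assumption is needed when $\alpha<1/2$: by Proposition~\ref{prop:need}, the target data cannot choose between two sources with vectors $b$ and $2b$, even if one of them is exactly right.

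\section*{Appendix: Proof of Main Results}

\subsection*{Preliminaries}

We use the following standard facts. Here $\mathbf g$ is a standard normal vector and $W(T)=\E\sup_{v\in T}|\mathbf g^\top v|$.

\begin{itemize}
\item[(F1)] $W(\cK)\le C\sqrt{s\log(ep/s)}$ \cite[Lemma 2.3]{PV13}. By the Sudakov--Fernique inequality, $W(A\cK)\le\|A\|_{\rm op}W(\cK)$ for any matrix $A$.
\item[(F2)] A $1$-Lipschitz function of $\mathbf g$ exceeds its mean by $x$ with probability at most $e^{-x^2/2}$.
\item[(F3)] Let $x_i$ be independent random vectors, $\epsilon_i$ independent random signs, and $h_i$ be $1$-Lipschitz functions with $h_i(0)=0$. Symmetrization and contraction \cite{LT} give
\[
\E\sup_{v\in T}\Big|\sum_i\big(h_i(x_i^\top v)-\E h_i(x_i^\top v)\big)\Big|\le4\,\E\sup_{v\in T}\Big|\sum_i\epsilon_ix_i^\top v\Big|.
\]
\item[(F4)] For a standard Gaussian matrix $\mathbf G$ with $n$ rows, with probability at least $1-2e^{-x^2}$,
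$\sup_{v\in T}\big|\|\mathbf Gv\|-\sqrt n\|v\|\big|\le C\big(W(T)+x\sup_{v\in T}\|v\|\big)$ \cite{LMPV}.
\item[(F5)] If a distribution function $F$ has characteristic function $\chi$, then for every $T>0$ Esseen's inequality \cite[Ch.~V]{Petrov} gives
\[
\sup_x|F(x)-\Phi(x)|\le C\int_{-T}^T\frac{|\chi(u)-e^{-u^2/2}|}{|u|}\,du+\frac CT .
\]
\end{itemize}

The algorithms are scale equivariant, so in proving the upper bounds we take $\|b\|=1$. Fix $\tilde\beta$ with $\|\tilde\beta-b\|_0\le s$ and $\|\tilde\beta-\beta^*\|\le\eta$. Put $\theta=\beta^*/R$ and $a=\ip b\theta_\Sigma$. By (C4), $\|\tilde\beta\|\ge\kappa$, so $\|\beta^*\|\ge\kappa/2$ when $c_0\le\kappa/2$. By (C3), $\kappa R\le a\le\sqrt\Lambda$. Hence
\begin{equation}\label{sizes}
c\le R,\ a,\ \|\beta^*\|,\ \|\tilde\beta\|\le C .
\end{equation}

For $v\in\R^p$ write $v_\parallel=\ip v\theta_\Sigma$ and $v_\perp=v-v_\parallel\theta$, so that $Xv=v_\parallel z+Xv_\perp$. The Gaussian process $(Xv_\perp)_v$ is independent of $(z,\xi)$. For a design-blind $Y$, it is therefore independent of $(z,\xi,Y)$. This is the only use of blindness in the upper bounds.

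By (F1), (F4) and polarization, if $\eps_n\le1$ then with probability at least $1-C/n$,
\begin{equation}\label{gram}
\|z\|_n\le2,\qquad \sup_{u,v\in\cK}\big|\ip{Xu}{Xv}_n-\ip uv_\Sigma\big|\le C\eps_n .
\end{equation}
We work on this event.

Below we prove further bounds for one design-blind $Y$, conditionally on $(z,\xi,Y)$ with $\|z\|_n\le2$. Each fails with probability at most $Ce^{-4n\eps_n^2}\le C2^{-B}n^{-4}$, and we use $O(n^3)$ of them. With probability at least $1-C/n$ they all hold for all $2^B$ design-blind vectors, and hence for the observed one.

\begin{lemma}\label{lem:geom}
\begin{itemize}
\item[(i)] If $v=mb+u$ with $\|u\|_0\le2s$, then $|m|\le\|v\|/\kappa$ and $v\in(2/\kappa)\|v\|\cK$.
\item[(ii)] If $v'\in\cM$, then $\|\Pi(v)-v'\|\le2\|v-v'\|$ for all $v$.
\item[(iii)] Suppose $m^*$ lies between two positive constants and $\|v-m^*\beta^*\|\le r$. If $r+\eta$ is below a small constant, then $\|\cN(v)-\beta^*\|\le C(r+\eta)$.
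\end{itemize}
\end{lemma}

\begin{proof}
(i) By (C4), $\|v\|\ge\kappa|m|$. Thus $\|u\|\le2\|v\|/\kappa$, and $\|u\|_1\le\sqrt{2s}\|u\|$.

(ii) This follows from $\|\Pi(v)-v\|\le\|v'-v\|$.

(iii) Write $\Pi(v)=mb+u$. By (ii), $\|\Pi(v)-m^*\tilde\beta\|\le C(r+\eta)$. By (i), $|m-m^*|\le C(r+\eta)\le m^*/2$. Now use
\[
\cN(v)-\tilde\beta=m^{-1}\big(\Pi(v)-m^*\tilde\beta+(m^*-m)\tilde\beta\big).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:halve}
Let $d_t=2^{-t}d_0$, $\|x_0-x^*\|\le d_0$, and $\|x_{t+1}-x_t\|\le Cd_t$ for all $t<n$. Suppose that $d_t\ge d_\flat$ and $\|x_t-x^*\|\le d_t$ together imply $\|x_{t+1}-x^*\|\le d_{t+1}$. Then $\|x_n-x^*\|\le(1+2C)\max(d_\flat,d_n)$.
\end{lemma}

\begin{proof}
Let $t$ be the first index with $d_t<d_\flat$, or $n$ if that is smaller. By induction, $\|x_t-x^*\|\le d_t$. The remaining steps have total length at most $2Cd_t$.
\end{proof}

\subsection*{Proof of Proposition \ref{prop:local}}

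Fix $t$ with $\delta:=\delta_t\ge\eta$, and write $H=H_t$ and $F(v)=n^{-1}\sum_i\rho_H(Y_i-(Xv)_i)$. For a design-blind $Y$, the conditional mean of $F(v)$ given $(z,\xi,Y)$ is $\ell(v_\parallel,\|v_\perp\|_\Sigma)$, where
\[
\ell(x,r)=\frac1n\sum_i\E_G\,\rho_H(Y_i-xz_i-rG).
\]

\emph{Step 1: concentration.} Let $V=\tilde\beta+2L\delta\cK$. This set is deterministic and lies within $C\delta$ of $\beta^*$. Apply (F3) conditionally, with $T=V-\beta^*$ and $h_i(x)=\rho_H(Y_i-Rz_i-x)-\rho_H(Y_i-Rz_i)$. Splitting off the component along $z$ and using (F1), we get
\[
\E\sup_{v\in V}\big|F(v)-\ell(v_\parallel,\|v_\perp\|_\Sigma)\big|\le\frac{C\delta}{\sqrt n}\Big(\|z\|_n+\sqrt{s\log(ep/s)}\Big).
\]
Conditionally, $(Xv_\perp)_v$ has the law of $(\mathbf G\Sigma^{1/2}v_\perp)_v$. As a function of $\mathbf G$, the supremum has Lipschitz constant at most $\sup_V\|v_\perp\|_\Sigma/\sqrt n\le C\delta/\sqrt n$. By (F2), we may assume that
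\begin{equation}\label{dev}
\sup_{v\in V}\big|F(v)-\ell(v_\parallel,\|v_\perp\|_\Sigma)\big|\le C\delta\eps_n .
\end{equation}

\emph{Step 2: curvature.} We have $P(|G|>3q)\le\alpha/8$. By Hoeffding's inequality, except with probability $e^{-n\alpha^2/8}\le1/n$, at most $\alpha n/2$ indices have $\max(|z_i|,|\xi_i|)>3q$. So at least $\alpha n/2$ intact labels have $|z_i|,|\xi_i|\le3q$.

Suppose that $|x-R|$ and $r$ are at most $3L\sqrt\Lambda\,\delta$, and take $L\ge18\sqrt\Lambda$. Then $r\le H/2$, and these intact labels satisfy $|Y_i-xz_i|\le H/2$. Gaussian integration by parts gives
\[
\partial_r\,\E\rho_H(\zeta-rG)=\frac rH\,P(|\zeta-rG|\le H).
\]
This is nonnegative for every $\zeta$, and at least $r/(2H)$ when $|\zeta|,r\le H/2$. Consequently, for such $x,r$ and $0\le r'\le r$,
\begin{equation}\label{curv}
\ell(x,r)-\ell(x,r')\ge\frac{\alpha}{8H}(r^2-r'^2).
\end{equation}
Also, $\ell$ is $2$-Lipschitz in $x$, because $\|z\|_n\le2$.

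\emph{Step 3: one iteration.} Suppose $\|\beta_t-\beta^*\|\le\delta$. The vector $\beta_t-\tilde\beta$ is $2s$-sparse with norm at most $2\delta$, so it lies in $2\delta\cK$. Hence every feasible $v$ lies in $V$. It also satisfies $\|v-\beta^*\|_\Sigma\le3L\sqrt\Lambda\,\delta$.

By \eqref{sizes}, \eqref{gram} and Lemma~\ref{lem:geom}(i), we have $\beta_t\in C\cK$, $\|X\beta_t\|_n\ge c$ and $\|X(\tilde\beta-\beta_t)\|_n\le C\delta$. Therefore
\[
\tilde m=\frac{\|X\beta_t\|_n^2}{\ip{X\tilde\beta}{X\beta_t}_n}
\]
satisfies $|\tilde m-1|\le C\delta$. The vector $\tilde v=\tilde m\tilde\beta$ obeys the linear constraint, and $\tilde v-\beta_t\in C\delta\cK$ by Lemma~\ref{lem:geom}(i). The constants in this paragraph do not depend on $L$, so $\tilde v$ is feasible when $L$ is large. Moreover, $\|\tilde v_\perp\|_\Sigma\le C\eta$.

Put $h=\hat v-\tilde v\in2L\delta\cK$. Since $\ip{Xh}{X\beta_t}_n=0$, \eqref{gram} gives $|\ip h{\beta_t}_\Sigma|\le C\delta\eps_n$. Thus
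\begin{equation}\label{par}
|h_\parallel|=R^{-1}\big|\ip h{\beta_t}_\Sigma+\ip h{\beta^*-\beta_t}_\Sigma\big|\le C\delta(\eps_n+\delta).
\end{equation}
Let $\hat r=\|\hat v_\perp\|_\Sigma$. From $F(\hat v)\le F(\tilde v)$, \eqref{dev} and \eqref{par},
\[
\ell(\hat v_\parallel,\hat r)\le\ell(\hat v_\parallel,\|\tilde v_\perp\|_\Sigma)+C\delta(\eps_n+\delta).
\]
Either $\hat r\le\|\tilde v_\perp\|_\Sigma$ or \eqref{curv} applies. In both cases,
\[
\frac{\hat r^2}{\delta^2}\le C\Big(\frac{\eta^2}{\delta^2}+\frac{q\sigma\eps_n}{\alpha\delta}+\frac q\alpha(\sigma+\eps_n+\delta)\Big)
\le C\Big(\frac{\eta^2}{\delta^2}+\frac{q\sigma\eps_n}{\alpha\delta}+3c_0\Big).
\]
Lemma~\ref{lem:geom}(iii), with $m^*=\hat v_\parallel/R\in[1/2,2]$, gives $\|\beta_{t+1}-\beta^*\|\le C(\hat r+\eta)$. For small $c_0$ and large $C'$, this is at most $\delta/2$ whenever
\[
\delta\ge d_\flat:=C'(\eta+q\sigma\eps_n/\alpha).
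\]

\emph{Step 4: step lengths.} For every $t$, we have $\beta_t\in\cM$ and $\|\hat v-\beta_t\|\le2L\delta_t$. By Lemma~\ref{lem:geom}(i) and (ii), $\|\Pi(\hat v)-\beta_t\|\le4L\delta_t$, and the coefficient of $b$ in $\Pi(\hat v)$ is within $4L\delta_t/\kappa\le1/2$ of $1$. Hence $\|\beta_{t+1}-\beta_t\|\le C\delta_t(1+\|\beta_t\|)$. Since $\sum_t\delta_t\le2c_0$, any input with $\|\beta_0\|\le C$ has bounded iterates, and
\begin{equation}\label{steps}
\|\beta_{t+1}-\beta_t\|\le C\delta_t\quad\text{for all }t .
\end{equation}
Lemma~\ref{lem:halve} now gives the bound. None of the events used depends on $\beta_0$. \qed

\subsection*{Proof of Lemma \ref{lem:dep}}

Put $\tau=\sigma/R$, $y_i=Y_i/R$ and $U_i=|\Phi(z_i+2\tau\xi_i)-\Phi(z_i)|$. For $0<\lambda<1$, let $I_\lambda(y)$ be the closed interval centered at $y$ with standard normal mass $\lambda$. The interval with endpoints $z_i$ and $z_i+2\tau\xi_i$ has center $z_i+\tau\xi_i$ and mass $U_i$. Therefore
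\begin{equation}\label{interval}
z_i\in I_\lambda(z_i+\tau\xi_i)\iff U_i\le\lambda .
\end{equation}
Choose $\lambda$ with $\lambda+P(U_1>\lambda)\le\alpha_*(\tau)+\gamma/4$. By Hoeffding's inequality, with the stated probability the fraction of indices with $U_i>\lambda$ is at most $P(U_1>\lambda)+\gamma/4$. Counting only intact labels, we obtain
\[
\frac1n\sum_i\mathbf 1\{z_i\in I_\lambda(y_i)\}\ge\lambda+\frac\gamma2 .
\]

The left endpoint $l(y)$ of $I_\lambda(y)$ increases with $y$, because $2y=l+\Phi^{-1}(\Phi(l)+\lambda)$. Let $J=\lceil4/\gamma\rceil$, and partition the line into the intervals
\[
E_j=\{y:\ (j-1)/J\le\Phi(l(y))<j/J\},\qquad j=1,\dots,J.
\]
All the sets $I_\lambda(y)$ with $y\in E_j$ lie in one interval $F_j$ of normal mass at most $\lambda+1/J$. By inclusion--exclusion and the definition of $D$,
\[
\frac1n\sum_i\mathbf 1\{y_i\in E_j,\ z_i\in F_j\}\le\Big(\lambda+\frac1J\Big)\frac1n\sum_i\mathbf 1\{y_i\in E_j\}+4D .
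\]
Summing over $j$ gives $\gamma/2\le1/J+4JD$. Since $4/\gamma\le J\le5/\gamma$, we get $D\ge\gamma^2/80$. \qed

\subsection*{Proof of Proposition \ref{prop:global}}

\emph{Step 1: every pseudo-label vector points along $\beta^*$.} Let $\nu=\|b_\perp\|_\Sigma$, $\vartheta=b_\perp/\nu$ and $\omega=X\vartheta$, with $\vartheta=0$ if $\nu=0$. Then $w=az+\nu\omega$. Every $v$ decomposes $\Sigma$-orthogonally as $v=v_\parallel\theta+v_\circ\vartheta+v'$, where $v_\circ=\ip v\vartheta_\Sigma$.

Fix a design-blind $Y$ and a choice of $(j,f,g)$. Note that $|g|,|g'|\le1$. Condition on $(z,\xi,Y)$, and set
\[
M_0=\frac1n\sum_i\psi_iz_i\,\E_\omega g(w_i),\qquad M_1=\frac1n\sum_i\psi_i\,\E_\omega g'(w_i),\qquad \mu=M_0-aM_1 .
\]
Gaussian integration by parts gives $\E_\omega[\omega_ig(w_i)]=\nu\E_\omega g'(w_i)$. Let $\Gamma$ be the vector with entries $\psi_ig(w_i)$. By Hoeffding's inequality for sub-Gaussian summands, we may assume that
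\[
|\ip\Gamma z_n-M_0|+|\ip\Gamma\omega_n-\nu M_1|+\Big|\frac1n\sum_i\psi_ig'(w_i)-M_1\Big|\le C\eps_n .
\]
The process $(Xv')_v$ is independent of $\Gamma$, and $\|\Gamma\|_n\le1$. By (F1) and (F2), we may also assume that $\sup_{v\in\cK}|\ip\Gamma{Xv'}_n|\le C\eps_n$. Thus, uniformly over $v\in\cK$,
\[
\ip\Gamma{Xv}_n=M_0v_\parallel+\nu M_1v_\circ+O(\eps_n),\qquad \ip w{Xv}_n=av_\parallel+\nu v_\circ+O(\eps_n),
\]
where the second relation is \eqref{gram}. The terms containing $v_\circ$ cancel in $\tilde Y$, which leaves
\begin{equation}\label{aligned}
\sup_{v\in\cK}\big|\ip{\tilde Y}{Xv}_n-\mu\ip\theta v_\Sigma\big|\le C\eps_n .
\end{equation}

\emph{Step 2: some coefficient $\mu$ is large.} By Lemma~\ref{lem:dep}, with probability at least $1-1/n$, some $j$ satisfies
\[
\sup_x\Big|\frac1n\sum_i\psi_i\big(\mathbf 1\{z_i\le x\}-\Phi(x)\big)\Big|\ge\frac{\gamma^2}{80}.
\]
For this $j$, define
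\[
\chi(u)=\frac1n\sum_i\psi_ie^{\mathrm iuz_i},\qquad S(u)=\frac1n\sum_i\psi_i(z_i-\mathrm iu)e^{\mathrm iuz_i},\qquad S_T=\max_{0\le u\le T}|S(u)| .
\]
We have $(e^{u^2/2}\chi(u))'=\mathrm ie^{u^2/2}S(u)$ and $|S(-u)|=|S(u)|$. Hence $|\chi(u)-\chi(0)e^{-u^2/2}|\le|u|S_T$ for $|u|\le T$. Apply (F5) to the characteristic function $\chi/\chi(0)$, and multiply by $\chi(0)\le1$. This gives $\gamma^2/80\le CTS_T+C/T$. Taking $T$ to be a large multiple of $\gamma^{-2}$ yields $S_T\ge c\gamma^4$.

The coefficients for the cosine and the sine of frequency $f$ satisfy
\[
\mu_{\cos}+\mathrm i\mu_{\sin}=\frac{e^{-f^2\nu^2/2}}{1+f}\,S(af).
\]
Now $|S'(u)|\le C(1+|u|)$, $c\le a\le C$ and $n\ge A_\gamma^4$. So the grid contains a frequency $f\le C\gamma^{-2}$ with $|S(af)|\ge S_T/2$. Since $\nu\le\sqrt\Lambda$, one of the pseudo-label vectors has
\[
|\mu|\ge\mu_0:=\exp(-C_1\gamma^{-4}),
\]
where $C_1$ depends only on $\kappa$ and $\Lambda$. We take the constant in $A_\gamma$ sufficiently large compared with $C_1$, so that $\eps':=\eps_n/\mu_0$ is small.

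Taking $v=b$ in \eqref{aligned} gives $\ip{\tilde Y}w_n=a\mu+O(\eps_n)$. The selected vector therefore has $|\mu|\ge\mu_0/2$ and $\mu/\ip{\tilde Y}w_n\in[1/(2a),2/a]$. It follows that, for some $m^*\in[c,C]$,
\begin{equation}\label{hat}
\sup_{v\in\cK}\big|\ip{\hat Y}{Xv}_n-\ip{m^*\beta^*}v_\Sigma\big|\le C\eps' .
\end{equation}

\emph{Step 3: the least squares iteration.} Put $\tilde v=m^*\tilde\beta$, which lies in $\cM$ and in $C\cK$. For large $L$ we have $\|m^*\beta^*\|\le\delta'_0$. Suppose that $\|v_t-m^*\beta^*\|\le\delta'_t$ and $\delta'_t\ge C'(\eta+\eps')$, with $C'$ large. Then $\|v_t-\tilde v\|\le2\delta'_t$, so $\tilde v$ is feasible by Lemma~\ref{lem:geom}(i), provided $L\ge4/\kappa$.

Let $\hat v$ be the minimizer and put $h=\hat v-\tilde v\in2L\delta'_t\cK$. The first-order optimality condition, \eqref{gram} and \eqref{hat} give
\[
\|Xh\|_n^2\le\ip{\hat Y-X\tilde v}{Xh}_n\le m^*\ip{\beta^*-\tilde\beta}h_\Sigma+C\delta'_t\eps'\le C\delta'_t(\eta+\eps').
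\]
By \eqref{gram} and $\delta'_t\le L$, we also have $\|h\|^2\le C\delta'_t(\eta+\eps')$. Lemma~\ref{lem:geom}(ii) then gives
\[
\|v_{t+1}-m^*\beta^*\|\le2\|h\|+C\eta\le\delta'_t/2 .
\]
The same lemma shows that $\|v_{t+1}-v_t\|\le4L\delta'_t$ for every $t$. By Lemma~\ref{lem:halve} and $2^{-n}\le\eps_n$, we get $\|v_n-m^*\beta^*\|\le C(\eta+\eps')$. Lemma~\ref{lem:geom}(iii) completes the proof. \qed

\subsection*{Proof of Theorem \ref{thm:main}}

Since $\alpha\ge\gamma$ and $q\le\alpha^{-1/2}$, we have $\delta_0\ge c_0\gamma^2$. We may therefore take $A_\gamma\ge2/\delta_0$, which gives $\eps_n\le A_\gamma\eps_n\le\delta_0/2$. Proposition~\ref{prop:global} bounds the initial error by $C_2\eta+A_\gamma\eps_n$ for a constant $C_2$.

Suppose $\sigma>\delta_0$. The proof of Proposition~\ref{prop:global} gives the error bound $C(\eta+\eps_n/\mu_0)$. Since $1/\mu_0\le\sigma/(c_0\gamma^2\mu_0)\le A_\gamma\sigma$, the claim follows.

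Suppose $\sigma\le\delta_0$. If $C_2\eta\le\delta_0/2$, then $\|\hat\beta^{\rm init}-\beta^*\|\le\delta_0$. Proposition~\ref{prop:local} applies, because it holds for all such inputs simultaneously. If $C_2\eta>\delta_0/2$, the initial error is at most $2C_2\eta$. By \eqref{steps}, Algorithm~\ref{alg:local} then moves the estimate by at most $C\delta_0\le C\eta$. \qed

\subsection*{Proof of Theorem \ref{thm:erase}}

Here $\tau=\sigma/R>0$. Let $\phi_\tau$ be the $N(0,\tau^2)$ density, let $r_\lambda(y)$ be the radius of $I_\lambda(y)$, and put $p_\lambda(y)=\phi_\tau(r_\lambda(y))$. The radius is continuous and increasing in $\lambda$, with limits $0$ and $\infty$. It also satisfies $r_\lambda(y)\ge|y|-\Phi^{-1}(1-\lambda)$. By dominated and monotone convergence, $\int p_\lambda$ is finite and continuous in $\lambda$, and it decreases from $\infty$ to $0$. Fix $\lambda$ with $\int p_\lambda=1$.

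We have $\phi_\tau(y-x)\ge p_\lambda(y)$ exactly when $x\in I_\lambda(y)$. By \eqref{interval},
\[
\iint\min\{\phi_\tau(y-x),p_\lambda(y)\}\,\phi(x)\,dx\,dy=\lambda+P(U_1>\lambda)\ge\alpha_*(\tau).
\]

Independently for each $i$, and given $z_i$, the adversary couples $z_i+\tau\xi_i$ maximally with a variable $y_i$ of density $p_\lambda$. It reports $Y_i=Ry_i$. This uses only $(z_i,\xi_i)$ and fresh randomness. The law of $y_i$ given $X$ is always $p_\lambda$, so $Y$ is independent of $X$.

Each label stays intact with probability at least $\alpha+\gamma$, independently of the others. If fewer than $\alpha n$ stay intact, the adversary reports the clean labels instead. By Hoeffding's inequality, this happens with probability at most $e^{-2n\gamma^2}$. \qed

\subsection*{Proof of Theorem \ref{thm:rate}}

All constants in this proof are absolute, and we rescale so that $\sigma=1$.

\emph{Step 1: inflating the noise.} Suppose $\alpha\le1/8$. Put $K=\max\{2,c'q/\alpha\}$ with $c'$ small, and let $E=\{x:x^2\le2\log K\}$. Let $p_d$ be the $N(d,K^2)$ density. On $E$ we have $p_d\le\phi$. Define a kernel $\mathsf T_d$ acting on $\xi_i$ as follows. Keep $\xi_i$ with probability
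\[
k_d(\xi_i)=\frac{p_d(\xi_i)\mathbf 1_E(\xi_i)}{2\phi(\xi_i)}\le\frac12 .
\]
Otherwise draw a new value from the density $p_d(1-\mathbf 1_E/2)/(1-\bar k_d)$, where $\bar k_d=\frac12\int_Ep_d$. The output $\zeta$ has law $N(d,K^2)$.

If $d\sim N(0,\delta^2)$ with $0\le\delta\le K/4$, the overall probability of keeping is at least
\[
\tfrac12P\big(|G|\le0.97\sqrt{2\log K}/K\big).
\]
This is at least $3\alpha/2$. For $K=2$ it exceeds $0.21$. For $K=c'q/\alpha$ it is at least $c\alpha\sqrt{\log K}/(c'q)$, while $q^2\le C\log(e/c')\log K$, so a small $c'$ suffices. By Chernoff's bound, fewer than $\alpha n$ of $n$ independent labels are kept with probability at most $e^{-\alpha n/12}<0.01$. In that event the clean labels are reported.

\emph{Step 2: the sparse term.} The kernel $\mathsf T_0$ is design-blind. Up to total variation $0.01$, it produces the Gaussian linear model with noise level $K\asymp q/\alpha$. For $\alpha>1/8$, we use no corruption and put $K=1\asymp q/\alpha$.

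The sparse Varshamov--Gilbert bound gives $M\ge2$ unit vectors that are $s$-sparse, with pairwise distances at least $c$ and $\log M\ge cs\log(ep/s)$. Scale them by $c''K\sqrt{s\log(ep/s)/n}$ with $c''$ small, and use them and $0$ as shifts. A shift $\Delta$ has Kullback--Leibler divergence $n\|\Delta\|^2/(2K^2)$ from the zero shift. By \cite[Theorem 2.5]{Tsybakov}, every estimator has error at least $cK\sqrt{s\log(ep/s)/n}$ on one of these instances with probability at least $1/2-0.01$. This proves the theorem for $B\le20$.

\emph{Step 3: the leakage term.} Let $B>20$, $\delta=c''K\sqrt{B/n}$, $\Delta=\delta\mathbf e_1$ and $d_i=(X\Delta)_i$. Applying $\mathsf T_{d_i}$ to $\xi_i$ under $\beta^*=b$ gives the same law of $(X,Y)$ as applying $\mathsf T_0$ under $\beta^*=b+\Delta$. We simulate the first attack with $B$ bits by rejection sampling, in the spirit of \cite{HJMR}.

Given $\xi_i$, the likelihood ratio of $\mathsf T_d$ to $\mathsf T_0$ is $\varrho\,p_d(\zeta)/p_0(\zeta)$. Here $\varrho=1$ if the value is kept, and otherwise
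\[
\varrho=\frac{(1-k_d(\xi_i))(1-\bar k_0)}{(1-k_0(\xi_i))(1-\bar k_d)} .
\]
Each of the four factors lies in $[1/2,1]$. Both $|k_d-k_0|$ and $|\bar k_d-\bar k_0|$ are at most $|d|/K$. Hence $\varrho\le4$ and $|\varrho-1|\le C|d|/K$. The likelihood ratio has mean $1$, so its second moment under $\mathsf T_0$, averaged over $\xi_i$, is at most $1+C(e^{d^2/K^2}-1)$. Averaging over the independent $d_i$, the likelihood ratio $\mathcal L$ of the whole sample satisfies
\[
\E\mathcal L^2\le\exp(Cn\delta^2/K^2)\le2^{B/2}.
\]

Put $M'=100\cdot2^{B/2}$. The adversary draws $2^B$ conditionally independent design-blind proposals using $\mathsf T_0$. The selection rule, which sees $X$, accepts each with probability $\min(\mathcal L/M',1)$. It returns the first accepted proposal, or the first proposal if none is accepted.

Given $(X,\xi)$, each trial succeeds with probability at most $1/M'$. The density of the output relative to the proposal law is therefore at least
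\[
\min(\mathcal L,M')\big(1-(1-1/M')^{2^B}\big)\ge(1-e^{-10})\min(\mathcal L,M').
\]
Thus the output is within total variation $e^{-10}+\E\mathcal L^2/M'<0.02$ of the desired attack. Replacing every proposal that alters too many labels by the clean labels, under either hypothesis, adds at most $0.02$.

The data under $b$ and under $b+\Delta$ are now within total variation $0.04$. Every estimator therefore has error at least $\delta/2$ on one of them with probability more than $1/4$. Together with Step 2, this proves the theorem. \qed

\subsection*{Proof of Proposition \ref{prop:need}}

This is the usual two-point argument for contamination models; see \cite{CGR}. If $\alpha<1/2$, then under either hypothesis replace each label, with probability $1/2$, by a fresh label from the other model. The two laws of the data coincide.

In the other case, under $\beta$ couple each label maximally, given its covariates, with a label from the model $\beta'$. Under $\beta'$ do nothing. Again the laws coincide. A label is changed with probability at most
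\[
\frac{\E|(X(\beta-\beta'))_i|}{\sigma\sqrt{2\pi}}=\frac{\|\beta-\beta'\|_\Sigma}{\pi\sigma}<1-\alpha .
\]

In both cases the constraint in \eqref{model} holds with probability tending to one, and otherwise the clean labels are reported. The attacks use $X$ only through $X\beta$ and $X\beta'$. They are therefore design-blind when the two vectors are proportional. \qed

\end{document}
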